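# Improvement Sets with Stable E-optimal Points for Sequences of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equi-coercive sequences of convex vector optimization problems in reflexive Banach spaces whose epigraphs converge in the sense of Mosco. We ask for which improvement sets $E$ every $E$-optimal value of the limit problem is always a strong limit of $E$-optimal values of the approximating problems. Three conditions on $E$ alone turn out to be necessary and sufficient when $E$ is convex, when $E$ is a cone, and when $E\cup\{0\}$ is weakly sequentially closed and additive near the origin. The last class contains the improvement sets in the lower stability theorems of Oppezzi and Rossi. We do not need their assumptions of recessive compactness, domination, or asymptotic or path connection behaviour of the images. We also characterize the upper stability of the optimal values for arbitrary improvement sets, and derive convergence results for efficient points.

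*Keywords:* Vector optimization, improvement sets, Mosco convergence, stability of optimal points, cones with bounded base.

*2020 Mathematics Subject Classification:* 49J45, 49K40, 90C29, 90C31.

## 1. Introduction

Improvement sets were proposed by Chicco et al. [3], and extended to locally convex spaces in [6], as a common language for exact and approximate optimality. When optimality refers to a cone, the stability of optimal points has a long history. Lower convergence of minimal points is obtained in [1, 2] by means of Bishop–Phelps cones and cones with a weakly compact base. Sequences of convex sets are treated in [10] in finite dimension and in [11] in normed spaces. For improvement sets, sufficient conditions for stability are given in [8, 13, 14, 18], and for related set optimization problems in [4, 16]. Recent existence results can be found in [7].

Our starting point is the paper [15] of Oppezzi and Rossi. They consider functions $f_n$ on sets $A_n$ whose epigraphs converge in the sense of Mosco, and prove the inclusion
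$$O^E(f(A))\subseteq s\text{-}\liminf O^E(f_n(A_n))\tag{1}$$
in Propositions 5.11 and 5.12. Their two-sided convergence theorems rest on this inclusion. Besides convexity and a recession condition, they require that the domains and the images be recessively w-compact, and that the images satisfy an asymptotic or a path connection condition. The set $E$ must be weakly closed, or else $E\cup\{0\}$ must be weakly closed and additive and each $f_n(A_n)$ must have the domination property.

In this paper the conditions on the images are replaced by conditions on $E$ alone, which are also necessary. Of the problems we ask that they be convex, with closed epigraphs, and equi-coercive. Equi-coercivity follows from the hypotheses of [15] and, unlike them, allows unconstrained problems in Hilbert space.

The main result, Theorem 5.3, concerns three types of improvement sets: convex sets, cones, and sets which, with the origin added, are weakly sequentially closed and additive near the origin. For these, (1) holds for all convergent sequences if and only if $E$ satisfies the conditions (E1)–(E3) of Definition 2.8. When they fail, (1) already fails for affine functions of two real variables. The convex case needs no closedness of $E$, so it includes the usual $\varepsilon$-efficiency, where $E=q+(C\setminus\{0\})$, which lies outside the scope of Propositions 5.11 and 5.12 of [15].

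For $E=C\setminus\{0\}$ the criterion says that $C$ has a bounded base. In this special case the sufficiency is essentially known for sequences of convex sets [11]. As far as we know, no characterization of the stable improvement sets has been given before. Ours does not cover every improvement set: outside the three types, (E1) and (E2) remain necessary, but (E1)–(E3) are not sufficient (Remark 5.6(c)).

Section 2 fixes the definitions. Section 3 deals with the convergence of the images and with a local existence result. Section 4 contains the sufficient conditions for (1). In Section 5 we prove their necessity and characterize the upper stability. Section 6 is devoted to efficient points.

## 2. Preliminaries and definitions

Throughout, $X$ and $Y$ are real reflexive Banach spaces and $C\subset Y$ is a closed convex pointed cone, $C\ne\{0\}$. We write $y\preceq y'$ when $y'-y\in C$. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $(n_k)$ always denotes a strictly increasing sequence of indices. By the Eberlein–Šmulian theorem, a bounded and weakly sequentially closed subset of a reflexive space is weakly compact.

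For sets $S_n$ and $\tau\in\{s,w\}$ (strong or weak topology), $\tau\text{-}\liminf S_n$ consists of the $\tau$-limits of sequences with $x_n\in S_n$ for large $n$. The set $\tau\text{-}\limsup S_n$ consists of the $\tau$-limits of sequences $x_k\in S_{n_k}$. The set $s\text{-}\liminf S_n$ is always closed. The sequence converges to $S$ *in the sense of Mosco* if $s\text{-}\liminf S_n=w\text{-}\limsup S_n=S$.

**Definition 2.1.** (see [3, 6]) An *improvement set* is a nonempty set $E\subset Y$ with $E+C=E$ and $0\notin E$. The *$E$-optimal points* of $V\subseteq Y$ form the set
$$O^E(V)=\{a\in V:(a-E)\cap V=\emptyset\}.$$
We put
$$\operatorname{cone}E=\bigcup_{\lambda>0}\lambda E,\qquad \widehat E=\bigcup_{\lambda\ge1}\lambda E,\qquad \widetilde E=\{g\in Y:\lambda g\in\widehat E\ \ \forall\lambda>1\},$$
and we say that $E$ is a *cone* if $E=\operatorname{cone}E$.

**Remark 2.2.** The set $\widehat E$ is the co-radiant hull of $E$; for co-radiant sets in approximate optimality see [5]. Both $\widehat E$ and $\widetilde E$ are improvement sets, stable under multiplication by numbers $\lambda\geq1$, and $E\subseteq\widehat E\subseteq\widetilde E$. The three sets generate the same cone and have the same distance from the origin. If $E$ is convex, then $\widehat E$ and $\widetilde E$ are convex, hence closed under addition.

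**Definition 2.3.** A *problem* is a pair $(A,f)$ with $\emptyset\neq A\subseteq X$ and $f:A\to Y$. We put
$$\operatorname{epi}f=\{(x,y)\in A\times Y:f(x)\preceq y\},\qquad U=f(A)+C,$$
$$\operatorname{Eff}(f,A,E)=\{x\in A:f(x)\in O^E(f(A))\}.$$
For a problem $(A_n,f_n)$ we write $U_n=f_n(A_n)+C$. A problem is

- *convex* if $\operatorname{epi}f$ is closed and convex, that is, $A$ is convex and $f$ is $C$-convex with closed epigraph;
- *convexlike* if $\operatorname{epi}f$ is weakly sequentially closed and $U$ is convex.

Convex problems are convexlike. We shall often use the identities
$$O^E(f(A))=f(A)\cap O^E(U),\qquad O^E(U)=O^{\widehat E}(U)\quad\text{if }U\text{ is convex}.\tag{2}$$
The first follows from $E+C=E$. For the second, if $a$ and $a-\lambda e$ lie in the convex set $U$ and $\lambda\ge1$, then $a-e\in U$.

**Definition 2.4.** We write $(A_n,f_n)\to(A,f)$ if the following two conditions hold.

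- **(M)** $\operatorname{epi}f_n$ converges to $\operatorname{epi}f$ in the sense of Mosco.
- **(EC)** If $(x_k,y_k)\in\operatorname{epi}f_{n_k}$ and $(y_k)$ is bounded, then $(x_k)$ is bounded.

Condition (EC) is called *equi-coercivity*. A single problem is *coercive* if the corresponding constant sequence satisfies (EC).

**Remark 2.5.** (a) A limit of convex problems is convex, since $s\text{-}\liminf$ preserves convexity and is closed. Every limit problem is coercive: approximate the $k$-th term of a sequence in $\operatorname{epi}f$ within distance $1$ by a point of some $\operatorname{epi}f_{n_k}$, and use (EC).

(b) The hypotheses (i)–(v) of [15, Theorem 5.10], which underlie Propositions 5.11 and 5.12 there, imply (EC). This is the boundedness step in the proof of that theorem, combined with the reflexivity of $Y$. The converse is false. For $A_n=X=\ell^2$ and $f_n(x)=\|x\|^2c$, with $c\in C\setminus\{0\}$, condition (EC) holds, while $X$ is not recessively w-compact.

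The next lemma shows that the properly quasi $C$-convex functions used in [15] give convexlike problems when their epigraphs are weakly sequentially closed; compare [17].

**Lemma 2.6.** *Let $A$ be convex and $\operatorname{epi}f$ closed. Suppose that for all $x_0,x_1\in A$ and $t\in[0,1]$ there is $s\in[0,1]$ such that*
$$f((1-t)x_0+tx_1)\preceq(1-s)f(x_0)+sf(x_1).$$
*Then $U$ is convex.*

*Proof.* Write the inequality as $f(x_t)\preceq y_s$ and fix $\sigma\in[0,1]$. Let $T_-$ be the set of $t$ for which it holds with some $s\in[0,\sigma]$, and $T_+$ the set of $t$ for which it holds with some $s\in[\sigma,1]$. These sets are closed and cover $[0,1]$, and $0\in T_-$, $1\in T_+$. Hence they have a common point $t$. Since $C$ is convex, $f(x_t)\preceq y_\sigma$, so $y_\sigma\in U$. ∎

A closed convex pointed cone $K$ has a *bounded base* if there is $\varphi\in Y^*$ with $\varphi(y)\ge\|y\|$ on $K$. We include a proof of the following known fact.

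**Lemma 2.7.** *A closed convex pointed cone $K\subset Y$, $K\neq\{0\}$, has a bounded base if and only if no sequence of unit vectors of $K$ converges weakly to $0$.*

*Proof.* Necessity is clear. For sufficiency, let $Q\subset K$ be the closed convex hull of the unit vectors of $K$; it is weakly compact. If $0\in Q$, then $0$ is an extreme point of $Q$, because $K$ is pointed. By Milman's theorem, $0$ lies in the weak closure of the unit vectors of $K$. This set is relatively weakly compact, so $0$ is the weak limit of a sequence in it, against the assumption. Thus $0\notin Q$, and separation gives $\varphi$. ∎

In particular, the w-closely supported ordering cones of [15] have a bounded base.

**Definition 2.8.** We consider the following conditions on an improvement set $E$.

- **(E1)** If $e_k\in E$ and $e_k/\|e_k\|\rightharpoonup u$, then $u\ne0$ and $u\in\operatorname{cone}E\cup C$.
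- **(E2)** If $e_k\in\widehat E$ and $e_k\rightharpoonup e\ne0$, then $\lambda e\in\widehat E$ for every $\lambda>1$; that is, $e\in\widetilde E$.
- **(E3)** There is $\delta>0$ such that $e+e'\in\widehat E$ for all $e,e'\in E\cap B(0,\delta)$.

Condition (E3) holds automatically if $E$ is convex or $d(0,E)>0$.

**Remark 2.9.** Condition (E1) implies that $C$ has a bounded base. Indeed, let $c_k\in C$ be weakly null unit vectors and let $e\in E$. Then $e_k=e+kc_k\in E$ and $e_k/\|e_k\|-c_k\to0$, which contradicts (E1).

## 3. Convergence of the images and existence of E-optimal points

**Lemma 3.1.** *Let $(A_n,f_n)\to(A,f)$. Then:*

(a) *$U\subseteq s\text{-}\liminf U_n$ and $w\text{-}\limsup U_n\subseteq U$.*

(b) *$U$ contains no half-line $\{a-sc:s\ge0\}$ with $c\in C\setminus\{0\}$.*

(c) *Suppose that $C$ has a bounded base. If $x\in A$, $(x_n,y_n)\in\operatorname{epi}f_n$, $x_n\rightharpoonup x$ and $y_n\to f(x)$, then $f_n(x_n)\to f(x)$.*

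(d) *If the sets $\operatorname{epi}f_n$ are weakly sequentially closed and $D\subset Y$ is a closed ball, then $U_n\cap D$ is weakly compact for large $n$.*

*Proof.* (a) The sets $U_n$ and $U$ are the projections of the epigraphs on $Y$, so the first inclusion follows from (M). Let $(x_k,y_k)\in\operatorname{epi}f_{n_k}$ and $y_k\rightharpoonup y$. By (EC), a subsequence of $(x_k)$ converges weakly to some $x$. By (M), $(x,y)\in\operatorname{epi}f$.

(b) Suppose that such a half-line lies in $U$. By (a) there are $(x_k,y_k)\in\operatorname{epi}f_{n_k}$ with $\|y_k-(a-kc)\|<1/k$. For $s\ge0$ and $k\ge s$ we have
$$(x_k,\ y_k+(k-s)c)\in\operatorname{epi}f_{n_k},\qquad y_k+(k-s)c\to a-sc .$$
The case $s=0$ and (EC) allow us to assume $x_k\rightharpoonup x$. By (M), $x\in A$ and $f(x)\preceq a-sc$ for every $s\geq 0$. Dividing by $s$ and letting $s\to\infty$ gives $-c\in C$, which is impossible.

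(c) Put $c_n=y_n-f_n(x_n)\in C$, and suppose that $\|c_n\|\ge\varepsilon>0$ along a subsequence. By Lemma 2.7 we may assume that $u_n=c_n/\|c_n\|\rightharpoonup u\in C\setminus\{0\}$ along it. Since $c_n-\varepsilon u_n\in C$, the point $(x_n,y_n-\varepsilon u_n)$ belongs to $\operatorname{epi}f_n$. By (M), $f(x)\preceq f(x)-\varepsilon u$, so $-u\in C$, a contradiction.

(d) By (EC), the set $\operatorname{epi}f_n\cap(X\times D)$ is bounded for large $n$. It is weakly sequentially closed, hence weakly compact, and $U_n\cap D$ is its projection. ∎

**Remark 3.2.** If $C$ has a bounded base, Lemma 3.1 gives
$$f(A)\subseteq s\text{-}\liminf f_n(A_n),\qquad w\text{-}\limsup U_n\subseteq U.$$
The proofs of Propositions 5.11 and 5.12 in [15] use their hypotheses (ii)–(vi) only to obtain these two inclusions. Therefore both propositions remain true if (ii)–(vi) are replaced by (M) and (EC). In particular, the recessive w-compactness of the images can be deleted from their statements. This observation needs no closedness of the epigraphs, and it applies also to particular data for which $E$ does not satisfy (E1).

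The next lemma is a local version of the classical existence argument based on compact sections (see [9]). It takes the place of the domination property.

**Lemma 3.3.** *Let $E$ be an improvement set such that $E_0:=E\cup\{0\}$ is weakly sequentially closed and, for some $\delta>0$,*
$$e+e'\in E\qquad\forall\,e,e'\in E\cap B(0,\delta).\tag{3}$$
*Let $b\in V\subseteq Y$ and suppose that $S=V\cap(b-E_0)$ is weakly compact. Suppose also that $\|e\|<\delta$ whenever $e\in E$, $y\in S$ and $y-e\in V$. Then $S\cap O^E(V)\ne\emptyset$.*

*Proof.* For $y\in S$ put $S(y)=V\cap(y-E_0)$, so that $y\in S(y)$ and $S(b)=S$. Let $y\in S$ and $y'\in S(y)$. The vectors $b-y$ and $y-y'$ lie in $E_0\cap B(0,\delta)$, so $y'\in S$ by (3). The same argument, with $y$ in place of $b$, gives $S(y')\subseteq S(y)$. If also $y\in S(y')$, then $y=y'$, since otherwise (3) would give $0\in E$.

Thus the relation $y'\in S(y)$ is a partial order on $S$. The sets $S(y)=S\cap(y-E_0)$ are nonempty and weakly compact, so every chain has a lower bound. By Zorn's lemma there is $y\in S$ with $S(y)=\{y\}$, that is, $y\in O^E(V)$. ∎

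## 4. Convergence of E-optimal points

We first show that the sections of $U_n$ near an optimal value shrink to a point. The scheme is that of [15, Lemma 4.1]. Unbounded sections are now excluded by (E1) and Lemma 3.1(b), without further assumptions on the images.

**Lemma 4.1.** *Let $E$ satisfy (E1), with $E\cup\{0\}$ weakly sequentially closed. Let $(A_n,f_n)\to(A,f)$, with all $U_n$ convex, and let $a\in O^E(U)$. If*
$$y_k\in U_{n_k},\qquad y_k\to a,\qquad e_k\in E,\qquad y_k-e_k\in U_{n_k},$$
*then $e_k\to0$.*

*Proof.* Otherwise, along a subsequence, $\|e_k\|\to r\in\,]0,\infty]$ and $u_k=e_k/\|e_k\|\rightharpoonup u$. By (E1), $u\ne0$.

If $r<\infty$, then $e_k\rightharpoonup ru\in E$, and $a-ru\in U$ by Lemma 3.1(a). This contradicts $a\in O^E(U)$.

If $r=\infty$, fix $s\ge0$. By convexity, $y_k-su_k\in U_{n_k}$ for large $k$, so $a-su\in U$. Since $s$ is arbitrary, the optimality of $a$ excludes $u\in\operatorname{cone}E$, and Lemma 3.1(b) excludes $u\in C$. This contradicts (E1). ∎

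**Theorem 4.2.** *Let $E$ satisfy (E1) and (3), with $E\cup\{0\}$ weakly sequentially closed. Let $(A_n,f_n)$ be convexlike problems with $(A_n,f_n)\to(A,f)$, and let $\bar x\in\operatorname{Eff}(f,A,E)$. Then there are points $z_n\in\operatorname{Eff}(f_n,A_n,E)$, defined for large $n$, such that:*

(i) *$f_n(z_n)\to f(\bar x)$;*

(ii) *$(z_n)$ is bounded, and every weak limit $z$ of a subsequence satisfies $z\in A$ and $f(z)=f(\bar x)$;*

(iii) *if $d(0,E)>0$, then $z_n\to\bar x$.*

*In particular, (1) holds.*

*Proof.* Put $a=f(\bar x)$; by (2), $a\in O^E(U)$. By (M) there are $(x_n,y_n)\in\operatorname{epi}f_n$ converging strongly to $(\bar x,a)$. By Remark 2.9 and Lemma 3.1(c), $a_n:=f_n(x_n)\to a$.

If $d(0,E)>0$, Lemma 4.1 shows that $a_n\in O^E(U_n)$ for large $n$, and we take $z_n=x_n$.

Let now $d(0,E)=0$. Every $c\in C\setminus\{0\}$ is a limit of points $c+e_k\in E$, so
$$C\setminus\{0\}\subseteq E.\tag{4}$$
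Let $\delta$ be as in (3). There are $\rho>0$ and $N$ such that $\|e\|<\delta$ whenever
$$n\ge N,\qquad y\in U_n\cap B(a,\rho),\qquad e\in E,\qquad y-e\in U_n.$$
Indeed, otherwise we could choose sequences contradicting Lemma 4.1.

Put $S_n=U_n\cap(a_n-(E\cup\{0\}))$. Lemma 4.1 also gives $\sup_{y\in S_n}\|y-a\|\to0$. Hence, for large $n$, the set $S_n$ is contained in $B(a,\rho)$, and it is weakly compact by Lemma 3.1(d). Lemma 3.3 provides $b_n\in S_n\cap O^E(U_n)$, and $b_n\to a$.

Write $b_n=f_n(z_n)+c_n$ with $z_n\in A_n$ and $c_n\in C$. By (4) and the optimality of $b_n$, we have $c_n=0$. So $z_n\in\operatorname{Eff}(f_n,A_n,E)$ and (i) holds. By (EC) the sequence $(z_n)$ is bounded. If $z_{n_k}\rightharpoonup z$, then (M) gives $z\in A$ and $f(z)\preceq a$. By (4) and the optimality of $a$, we get $f(z)=a$. ∎

To treat sets which are not closed, we apply this theorem to $\widetilde E$.

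**Lemma 4.3.** *Let $E$ satisfy (E1) and (E2), and suppose that $E$ is convex or $d(0,E)>0$. Then $\widetilde E$ satisfies the assumptions made on the improvement set in Theorem 4.2. If $E$ is convex and $d(0,E)=0$, then $\widetilde E=\widehat E$ and this set is a cone.*

*Proof.* Conditions (E1) and (3) for $\widetilde E$ follow from Remark 2.2. Let $g_k\in\widetilde E$ and $g_k\rightharpoonup g\ne0$. For $\mu>1$ we have $\mu g_k\in\widehat E$, so (E2) gives $\lambda\mu g\in\widehat E$ for all $\lambda,\mu>1$. Hence $g\in\widetilde E$, and $\widetilde E\cup\{0\}$ is weakly sequentially closed.

Suppose that $E$ is convex and that $e_k\in E$, $e_k\to0$. For $g\in\widetilde E$, the points $\frac14(2g)+\frac34e_k$ lie in $\widehat E$ and converge to $g/2\neq0$. By (E2), $g/2\in\widetilde E$, and therefore $g\in\widehat E$. Thus $\widetilde E=\widehat E$. This set is stable under halving and under multiplication by $\lambda\ge1$, so it is a cone. ∎

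We can now identify the values which survive every convex perturbation of a given problem.

**Theorem 4.4.** *Let $E$ satisfy (E1) and (E2), and suppose that $E$ is convex or $d(0,E)>0$. Let $(A,f)$ be a coercive convex problem and $a\in Y$. The following are equivalent:*

(i) *$a\in s\text{-}\liminf O^E(f_n(A_n))$ for every sequence of convex problems with $(A_n,f_n)\to(A,f)$;*

(ii) *$a\in\operatorname{cl}O^{\widetilde E}(f(A))$.*

*Proof.* By Lemma 4.3, Theorem 4.2 and the inclusion $E\subseteq\widetilde E$,
$$O^{\widetilde E}(f(A))\subseteq s\text{-}\liminf O^{\widetilde E}(f_n(A_n))\subseteq s\text{-}\liminf O^{E}(f_n(A_n)).$$
The last set is closed, so (ii) implies (i).

Conversely, take $A_n=A$ and $f_n=\lambda_nf$, where $\lambda_n=1+1/n$. Then
$$\operatorname{epi}f_n=\{(x,\lambda_ny):(x,y)\in\operatorname{epi}f\}.$$
Since $\operatorname{epi}f$ is closed and convex and the problem is coercive, $(A_n,f_n)\to(A,f)$.

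Suppose that $y\in f(A)$ and $y-g\in U$ for some $g\in\widetilde E$. Then $\lambda_ny-\lambda_ng\in U_n$ and $\lambda_ng\in\widehat E$, so $\lambda_ny\notin O^E(f_n(A_n))$ by (2). This proves $O^E(f_n(A_n))\subseteq\lambda_nO^{\widetilde E}(f(A))$. Hence (i) implies (ii). ∎

When $E$ is convex, every $E$-optimal value survives. The proof moves slightly towards a better point, as in the usual Slater argument for convex inequalities.

**Theorem 4.5.** *Let $E$ be convex and satisfy (E1) and (E2). Let $(A_n,f_n)$ be convex problems with $(A_n,f_n)\to(A,f)$. Then the conclusions of Theorem 4.2 hold for every $\bar x\in\operatorname{Eff}(f,A,E)$.*

*Proof.* If $d(0,E)=0$, then $\widetilde E=\widehat E$ by Lemma 4.3. By (2), the $E$-efficient and the $\widetilde E$-efficient points of a convex problem coincide, and it suffices to apply Theorem 4.2 to $\widetilde E$.

Let $d(0,E)>0$, and put
$$G=s\text{-}\liminf\,\{(x,f_n(x)):x\in\operatorname{Eff}(f_n,A_n,E)\}.$$
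This set is closed. By Theorem 4.2 applied to $\widetilde E$, it contains $(x,f(x))$ for every $x\in\operatorname{Eff}(f,A,\widetilde E)$. We must show that $(\bar x,a)\in G$, where $a=f(\bar x)$.

We may assume $\bar x\notin\operatorname{Eff}(f,A,\widetilde E)$, so that $f(z)=a-g$ for some $z\in A$ and $g\in\widetilde E$. For $0<t<1$ put $x_t=(1-t)\bar x+tz$. Then $f(x_t)\preceq a-tg$.

We claim that $x_t\in\operatorname{Eff}(f,A,\widetilde E)$. Otherwise $f(x_t)-g'\in U$ for some $g'\in\widetilde E$, and then $a-(tg+g')\in U$. By convexity $(tg+g')/(1+t)\in\widetilde E$, so $tg+g'\in\widehat E$. This contradicts $a\in O^{\widehat E}(U)$.

Hence $(x_t,f(x_t))\in G$. As $t\to0$ we have $x_t\to\bar x$. Lemma 3.1(c), applied to the constant sequence $(A,f)$, gives $f(x_t)\to a$. Therefore $(\bar x,a)\in G$. ∎

## 5. Characterization of the stable improvement sets

**Definition 5.1.** An improvement set $E$ is *lower stable* if (1) holds for every reflexive space $X$ and every sequence of convex problems with $(A_n,f_n)\to(A,f)$. A problem is *planar affine* if $X=\mathbb R^2$, the domain is a polyhedron, and the function is affine.

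**Proposition 5.2.** *Let $E$ be an arbitrary improvement set. If (1) holds for all convergent sequences of planar affine problems, then $E$ satisfies (E1) and (E2).*

*Proof. Step 1: $C$ has a bounded base.* Otherwise there are unit vectors $c_n\in C$ with $c_n\rightharpoonup0$. Take $A_n=A=\{0\}$, $f_n(0)=-c_n$ and $f(0)=0$. The set $C-c_n$ contains $C$, and weak limits of points of these sets lie in $C$. So $(A_n,f_n)\to(A,f)$. But $O^E(f(A))=\{0\}$ and $O^E(f_n(A_n))=\{-c_n\}$, against (1).

From now on let $\varphi\in Y^*$ satisfy $\varphi\ge\|\cdot\|$ on $C$.

*Step 2: if $e_n\in E$, then $u_n=e_n/\|e_n\|$ does not converge weakly to $0$.* Suppose that it does. Take
$$A_n=[0,1/n]\times\{0\},\quad f_n(s,0)=-ns(\|e_n\|+1)u_n,\qquad A=\{0\},\quad f(0)=0.$$
Condition (EC) is trivial, and $\operatorname{epi}f\subseteq\operatorname{epi}f_n$. Let $y_k=c_k-\sigma_ku_{n_k}\rightharpoonup y$, with $c_k\in C$ and $\sigma_k\ge0$. Then
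$$\sigma_k-\|y_k\|\le\|c_k\|\le\varphi(c_k)=\varphi(y_k)+\sigma_k\varphi(u_{n_k}).$$
Since $\varphi(u_{n_k})\to0$, the sequence $(\sigma_k)$ is bounded. Hence $c_k\rightharpoonup y$ and $y\in C$. This proves (M).

For $0\le\sigma\le1$ the point $-\sigma u_n-e_n$ belongs to $f_n(A_n)$. Thus all points of $O^E(f_n(A_n))$ have norm greater than $1$, while $0\in O^E(f(A))$. This contradicts (1).

*Step 3: a family of test problems.* Given $v_n\rightharpoonup v$ in $Y$ and $L\in\{1,\infty\}$, put
$$A_n=\{(s,t)\in\mathbb R^2:0\le s\le L,\ 0\le t\le s/n\},\qquad f_n(s,t)=-sv-nt\,(v_n-v),$$
$$A=\{(s,0)\in\mathbb R^2:0\le s\le L\},\qquad f(s,0)=-sv .$$
Then
$$f_n(A_n)=\{-\alpha v-\beta v_n:\alpha,\beta\ge0,\ \alpha+\beta\le L\}.$$

We have $\operatorname{epi}f\subseteq\operatorname{epi}f_n$. If $(s_k,t_k)\in A_{n_k}$ and $s_k\to s$, then $n_kt_k$ is bounded. Hence $t_k\to0$ and $f_{n_k}(s_k,t_k)\rightharpoonup-sv$. Since $C$ is weakly closed, (M) holds.

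Condition (EC) is trivial for $L=1$. It also holds for $L=\infty$ provided $v\notin C$. Indeed, suppose that $y_k-f_{n_k}(s_k,t_k)\in C$ with $(y_k)$ bounded and $s_k\to\infty$. Dividing by $s_k$ and taking weak limits gives $v\in C$.

*Step 4: proof of (E1).* Let $e_n\in E$ and $e_n/\|e_n\|\rightharpoonup u$. By Step 2, $u\ne0$. Suppose that $u\notin\operatorname{cone}E\cup C$, and use Step 3 with $v_n=e_n/\|e_n\|$, $v=u$ and $L=\infty$. Since $f_n(A_n)-e_n\subseteq f_n(A_n)$, the set $O^E(f_n(A_n))$ is empty. Since $u\notin\operatorname{cone}E$, we have $0\in O^E(f(A))$. This contradicts (1).

*Step 5: proof of (E2).* Suppose that $e_n\in\widehat E$, $e_n\rightharpoonup e\ne0$, and $\lambda e\notin\widehat E$ for some $\lambda>1$. Use Step 3 with $v_n=\lambda e_n$, $v=\lambda e$ and $L=1$. Since $v\notin\widehat E$, we have $0\in O^E(f(A))$. By (1) there are points
$$b_n=-\alpha_nv-\beta_nv_n\in O^E(f_n(A_n)),\qquad b_n\to0,$$
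with $\alpha_n,\beta_n\geq 0$ and $\alpha_n+\beta_n\leq 1$. Then
$$(\alpha_n+\beta_n)v=-b_n-\beta_n(v_n-v)\rightharpoonup0,$$
so $\tau_n:=1-\alpha_n-\beta_n\to1$. For large $n$ we have $\tau_n\lambda\ge1$, hence $\tau_nv_n\in\widehat E$. But $b_n-\tau_nv_n\in f_n(A_n)$, which contradicts (2). ∎

**Theorem 5.3.** *Let $E$ be an improvement set of one of the following types:*

(I) *$E$ is convex;*

(II) *$E$ is a cone;*

(III) *$E\cup\{0\}$ is weakly sequentially closed, and there is $\delta>0$ such that $e+e'\in E\cup\{0\}$ for all $e,e'\in E\cap B(0,\delta)$.*

*Then the following are equivalent:*

(i) *$E$ is lower stable;*

(ii) *the inclusion (1) holds for all convergent sequences of planar affine problems;*

(iii) *$E$ satisfies (E1), (E2) and (E3).*

*In this case the conclusions of Theorem 4.2 hold for all convergent sequences of convex problems. For type (III) they hold for convexlike problems as well.*

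*Proof.* Clearly (i) implies (ii).

Assume (ii). By Proposition 5.2 only (E3) has to be proved, and for type (I) it is automatic. In the two examples below the domain is fixed and compact and the functions converge uniformly, so the problems converge.

Let $E$ be of type (III) and suppose that (E3) fails. Then there are $e_n\to0$ with $\pm e_n\in E$. On $A=[-1,1]\times\{0\}$ take $f_n(s,0)=se_n$ and $f=0$. For each $y\in f_n(A)=[-e_n,e_n]$, one of the points $y\pm e_n$ lies in $f_n(A)$. Hence $O^E(f_n(A))=\emptyset$, while $O^E(f(A))=\{0\}$. This contradicts (ii).

Let $E$ be a cone, and suppose that $e,e'\in E$ and $v=e+e'\notin E$. On $A=[0,1]\times[-1,1]$ take
$$f_n(s,t)=-sv-\frac tn(e-e'),\qquad f(s,t)=-sv .$$
Then $0\in O^E(f(A))$. Moreover,
$$f_n(s+\tau,t+n\tau)=f_n(s,t)-2\tau e,\qquad f_n(s+\tau,t-n\tau)=f_n(s,t)-2\tau e'.$$
If $s<1$, then for small $\tau>0$ one of the two points $(s+\tau,t\pm n\tau)$ lies in $A$, so $f_n(s,t)$ is not $E$-optimal. If $v=0$, then $f_n$ does not depend on $s$, and there are no optimal values. If $v\ne0$, the optimal values are among the points $f_n(1,t)$, which tend to $-v$ uniformly in $t$. In both cases (1) fails. Thus (ii) implies (iii).

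Assume (iii). For type (I) we apply Theorem 4.5. For type (II), condition (E3) and scaling give $E+E\subseteq E$, so $E$ is convex and Theorem 4.5 applies again. For type (III), condition (E3) excludes $e+e'=0$ for small $e,e'\in E$. Hence (3) holds, and we apply Theorem 4.2. This proves (i) and the last assertions. ∎

Type (III) contains all the improvement sets admitted in Propositions 5.11 and 5.12 of [15]. In the main special cases the criterion takes a simpler form.

**Corollary 5.4.** *Let $E$ be an improvement set.*

(a) *Let $E$ be convex and put $K=\operatorname{cl}(\operatorname{cone}E)$. Then $E$ is lower stable if and only if $K$ is pointed with a bounded base, $K=\operatorname{cone}E\cup C$, and*
$$\lambda\operatorname{cl}\widehat E\subseteq\widehat E\cup\{0\}\qquad\forall\lambda>1.$$

(b) *A cone $E$ is lower stable if and only if $E\cup\{0\}$ is a closed convex pointed cone with a bounded base.*

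(c) *A weakly closed $E$ is lower stable if and only if it satisfies (E1).*

(d) *If $d(0,E)>0$, then $E$ is lower stable if and only if it satisfies (E1) and (E2), and $O^E(f(A))\subseteq\operatorname{cl}O^{\widetilde E}(f(A))$ for every coercive convex problem.*

*Proof.* (a) Since $\widehat E$ is convex, the displayed condition is (E2). We show that the conditions on $K$ are equivalent to (E1).

Note first that $C\subseteq K$, because $(e+kc)/k\to c$ for $e\in E$ and $c\in C$. Weak limits of sequences $e_k/\|e_k\|$ lie in $K$, and they are nonzero if $K$ has a bounded base. So the conditions on $K$ imply (E1).

Conversely, assume (E1). Every unit vector of $K$ is a strong limit of vectors $e_k/\|e_k\|$. Hence $K=\operatorname{cone}E\cup C$, and $K$ contains no weakly null sequence of unit vectors. Suppose that $\pm u\in K$. Since $\operatorname{cone}E+K\subseteq\operatorname{cone}E$ and $0\notin\operatorname{cone}E$, both $u$ and $-u$ lie in $C$, so $u=0$. Thus $K$ is pointed, and Lemma 2.7 gives a bounded base.

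(b) For a cone, (E3) means that $E$ is convex. Given this, (E2) means that $E\cup\{0\}$ is closed. Now apply (a).

(c) Here $d(0,E)>0$, so (3) is vacuous. Use Theorem 4.2 and Proposition 5.2.

(d) Use Proposition 5.2, Theorem 4.4 and Remark 2.5(a). ∎

We turn to the upper inclusion, in the form considered in [15]:
$$f(A)\cap s\text{-}\limsup O^E(f_n(A_n))\subseteq O^E(f(A)).\tag{5}$$
The sufficiency part below is the usual argument for weakly optimal points, as in [15, Proposition 5.19].

**Proposition 5.5.** *Let $E$ be an arbitrary improvement set. The inclusion (5) holds for all convergent sequences of convex problems if and only if $\widehat E$ is open.*

*Consequently, a convex $E$ gives both (1) and (5) for all such sequences if and only if $\widehat E$ is open and the conditions of Corollary 5.4(a) hold. If $\dim Y\ge2$, these conditions force $d(0,E)>0$.*

*Proof.* Let $\widehat E$ be open, and let $y_k\in O^E(f_{n_k}(A_{n_k}))$ converge to $a\in f(A)$. Suppose that $a-e\in U$ for some $e\in E$. By Lemma 3.1(a) there are $y'_n\in U_n$ with $y'_n\to a-e$. Then $y_k-y'_{n_k}\in\widehat E$ for large $k$, against (2).

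If $\widehat E$ is not open, choose $v_n\notin\widehat E$ with $v_n\to v\in\widehat E$. On $A=[0,1]$ take $f_n(s)=-sv_n$ and $f(s)=-sv$. Then $0\in O^E(f_n(A))$ for all $n$, but $0\in f(A)\setminus O^E(f(A))$.

Finally, suppose that $E$ is convex, satisfies (E1) and (E2), has $\widehat E$ open, and $d(0,E)=0$. By Lemma 4.3, $\widehat E=\widetilde E$ is both open and closed in $Y\setminus\{0\}$. If $\dim Y\geq2$, this space is connected, so $\widehat E=Y\setminus\{0\}$. This contradicts the convexity of $\widehat E$. ∎

**Remark 5.6.** (a) Let $C$ have a bounded base and let $q\in C\setminus\{0\}$. By Corollary 5.4(a), the sets $q+C$ and $q+(C\setminus\{0\})$ are lower stable. If $\operatorname{int}C\ne\emptyset$, the set $q+\operatorname{int}C$ is lower stable exactly when $q\in\operatorname{int}C$. In that case both (1) and (5) hold, with no strict convexity of $f$.

(b) A translation can destroy stability. Let $C=\mathbb R^2_+$ and
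$$K=\{y\in\mathbb R^2:y_1+2y_2\ge0,\ 2y_1+y_2\ge0\}.$$
Then $K\setminus\{0\}$ is lower stable. The closed convex set $E=(1,1)+K$ is not, because $(2,-1)$ lies in $\operatorname{cl}(\operatorname{cone}E)$ but not in $\operatorname{cone}E\cup C$.

(c) The restriction to the types (I)–(III) cannot simply be deleted. Let $C=\{0\}\times[0,\infty[$ and
$$E=\{y\in\mathbb R^2:|y_1|>1,\ y_2\ge0\}.$$
Conditions (E1)–(E3) hold, and $\widetilde E=\operatorname{cl}E$. For $f(s)=(s,0)$ on $A=[-1,1]$ we have $O^E(f(A))=\{0\}$ and $O^{\widetilde E}(f(A))=\emptyset$. By Corollary 5.4(d), $E$ is not lower stable. For sets with $d(0,E)=0$ which are of none of the three types, we do not have a characterization.

## 6. Convergence of E-efficient points

For the upper convergence of efficient points, Theorem 5.29 of [15] assumes weak-strong continuous convergence together with $w\text{-}\limsup A_n\subseteq A$. We use instead the following one-sided consequence of those assumptions, of the kind considered in [12].

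- **(L)** If $x_k\in A_{n_k}$ and $x_k\rightharpoonup x$, then $x\in A$ and $d(f_{n_k}(x_k)-f(x),C)\to0$.

For example, the constant sequence in Remark 2.5(b) satisfies (L), although it does not converge weak-strong continuously.

**Theorem 6.1.** *Let $E$ be a lower stable improvement set of type (I), (II) or (III). Let $(A_n,f_n)$ be convex problems with $(A_n,f_n)\to(A,f)$.*

(a) *If $d(0,E)>0$, then*
$$\operatorname{Eff}(f,A,E)\subseteq s\text{-}\liminf\operatorname{Eff}(f_n,A_n,E).$$
*If, in addition, $\widehat E$ is open and (L) holds, then $\operatorname{Eff}(f_n,A_n,E)$ converges to $\operatorname{Eff}(f,A,E)$ in the sense of Mosco.*

(b) *If $d(0,E)=0$ and*
$$\frac{f(x)+f(x')}2-f\Big(\frac{x+x'}2\Big)\in C\setminus\{0\}\qquad\forall\,x,x'\in A,\ x\ne x',\tag{6}$$
*then*
$$\operatorname{Eff}(f,A,E)\subseteq w\text{-}\liminf\operatorname{Eff}(f_n,A_n,E).$$
*If, in addition, $E$ is convex, the differences in (6) lie in $\operatorname{int}C$, and (L) holds, then also*
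$$w\text{-}\limsup\operatorname{Eff}(f_n,A_n,E)\subseteq\operatorname{Eff}(f,A,E).$$

*Proof.* By Theorem 5.3, conditions (E1)–(E3) and the conclusions of Theorem 4.2 hold. This gives the first inclusion in (a).

Let $d(0,E)=0$ and $c\in C\setminus\{0\}$. The point $c/2$ is a limit of points of $E$, so $c\in\widehat E$ by (E2). Let $\bar x\in\operatorname{Eff}(f,A,E)$. If $f(z)=f(\bar x)$ with $z\ne\bar x$, then (6) gives
$$f(\bar x)-f\Big(\frac{\bar x+z}2\Big)\in C\setminus\{0\}\subseteq\widehat E,$$
against (2). So the bounded sequence $(z_n)$ of Theorem 4.2 has $\bar x$ as its only weak subsequential limit, and $z_n\rightharpoonup\bar x$. This is the first inclusion in (b).

Now assume (L), and let $x_k\in\operatorname{Eff}(f_{n_k},A_{n_k},E)$ with $x_k\rightharpoonup x$. Then $x\in A$ and $f_{n_k}(x_k)=f(x)+c_k+r_k$, where $c_k\in C$ and $r_k\to0$. We claim that
$$(f(x)-\operatorname{int}\widehat E)\cap U=\emptyset.\tag{7}$$
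Otherwise take $y\in U$ with $f(x)-y\in\operatorname{int}\widehat E$, and $y_n\in U_n$ with $y_n\to y$. For large $k$,
$$f_{n_k}(x_k)-y_{n_k}=(f(x)-y_{n_k}+r_k)+c_k\in\widehat E,$$
which contradicts (2).

If $\widehat E$ is open, (7) shows that $x\in\operatorname{Eff}(f,A,E)$. This completes (a).

Under the additional assumptions of (b), $\widehat E$ is a cone by Lemma 4.3. Suppose that $f(x)-f(z)=e\in E$ for some $z\in A$. Then $z\ne x$ and
$$f(x)-f\Big(\frac{x+z}2\Big)\in\frac e2+\operatorname{int}C\subseteq\operatorname{int}\widehat E,$$
against (7). Hence $x\in\operatorname{Eff}(f,A,E)$. ∎

By Step 1 in the proof of Proposition 5.2, a bounded base is indispensable for the strong convergence of the optimal values. It is not needed for the weak convergence of efficient points when $E=C\setminus\{0\}$. The following application of the classical compact section argument therefore covers the positive cones of $\ell^p$ and $L^p$, $1<p<\infty$, which in infinite dimension are not w-closely supported.

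**Proposition 6.2.** *Let $E=C\setminus\{0\}$, and let $(A_n,f_n)\to(A,f)$, with all $\operatorname{epi}f_n$ weakly sequentially closed. If $\bar x\in\operatorname{Eff}(f,A,E)$ is the only point of $A$ at which $f$ takes the value $f(\bar x)$, then*
$$\bar x\in w\text{-}\liminf\operatorname{Eff}(f_n,A_n,E).$$

*Proof.* Take $(x_n,y_n)\in\operatorname{epi}f_n$ converging strongly to $(\bar x,f(\bar x))$, and put
$$T_n=\{x\in A_n:f_n(x)\preceq y_n\}.$$
These sets are nonempty and weakly sequentially closed. By (EC) they are uniformly bounded for large $n$, hence weakly compact.

Preorder $T_n$ by the relation $f_n(x')\preceq f_n(x)$. Its lower sections are weakly compact, so Zorn's lemma gives a minimal element $z_n$. Every $x\in A_n$ with $f_n(x)\preceq f_n(z_n)$ belongs to $T_n$, and $C$ is pointed. Hence $z_n\in\operatorname{Eff}(f_n,A_n,E)$.

If $z_{n_k}\rightharpoonup z$, then (M) gives $z\in A$ and $f(z)\preceq f(\bar x)$. Thus $f(z)=f(\bar x)$ and $z=\bar x$. Since $(z_n)$ is bounded, $z_n\rightharpoonup\bar x$. ∎

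**Remark 6.3.** Condition (L) cannot be omitted from Theorem 6.1(b). Let $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $E=C\setminus\{0\}$. Take
$$A_n=\{(s,t):0\le s\le1,\ 0\le t\le s/n\},\qquad f_n(s,t)=(s^2+n^2t,\ s^2-3nt),$$
$$A=[0,1]\times\{0\},\qquad f(s,0)=(s^2,s^2).$$
We have $\operatorname{epi}f\subseteq\operatorname{epi}f_n$. Along a bounded sequence of points of the epigraphs, $n^2t$ is bounded, so $nt\to0$. Hence $(A_n,f_n)\to(A,f)$, and the differences in (6) lie in $\operatorname{int}C$.

The point $(1,1/n)$ is the unique minimizer of the second component of $f_n$, so it is efficient. Its limit $(1,0)$ is not efficient, since $\operatorname{Eff}(f,A,E)=\{(0,0)\}$.

## References

[1] H. Attouch, H. Riahi: Stability results for Ekeland's ε-variational principle and cone extremal solutions, Math. Oper. Res. 18 (1993) 173–201.

[2] E. M. Bednarczuk: Bishop-Phelps cones and convexity: applications to stability of vector optimization problems, INRIA research report, HAL inria-00073885.

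[3] M. Chicco, F. Mignanego, L. Pusillo, S. Tijs: Vector optimization problems via improvement sets, J. Optim. Theory Appl. 150 (2011) 516–529.

[4] M. Dhingra, C. S. Lalitha: Set optimization using improvement sets, Yugosl. J. Oper. Res. 27 (2017) 153–167.

[5] C. Gutiérrez, B. Jiménez, V. Novo: A unified approach and optimality conditions for approximate solutions of vector optimization problems, SIAM J. Optim. 17 (2006) 688–710.

[6] C. Gutiérrez, B. Jiménez, V. Novo: Improvement sets and vector optimization, Eur. J. Oper. Res. 223 (2012) 304–311.

[7] Y. Han: Existence of optimal points with respect to improvement sets without compactness assumptions, arXiv:2612.31950 (2026).

[8] C. S. Lalitha, P. Chatterjee: Stability and scalarization in vector optimization using improvement sets, J. Optim. Theory Appl. 166 (2015) 825–843.

[9] D. T. Luc: Theory of Vector Optimization, Lecture Notes in Economics and Mathematical Systems 319, Springer, Berlin (1989).

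[10] R. E. Lucchetti, E. Miglierina: Stability for convex vector optimization problems, Optimization 53 (2004) 517–528.

[11] E. Miglierina, E. Molho: Convergence of minimal sets in convex vector optimization, SIAM J. Optim. 15 (2005) 513–526.

[12] P. Oppezzi, A. Rossi: A convergence for infinite dimensional vector valued functions, J. Global Optim. 42 (2008) 577–586.

[13] P. Oppezzi, A. Rossi: Improvement sets and convergence of optimal points, J. Optim. Theory Appl. 165 (2015) 405–419.

[14] P. Oppezzi, A. Rossi: Existence and convergence of optimal points with respect to improvement sets, SIAM J. Optim. 26 (2016) 1262–1292.

[15] P. Oppezzi, A. Rossi: Stability of E-optimal points for sequences of functions, J. Convex Analysis 24 (2017) 1169–1196.

[16] Z.-Y. Peng, C.-Y. Shao, Y. Zeng, Y.-B. Xiao: Painlevé–Kuratowski stability of approximate solution sets for perturbed set optimization problems under general ordering sets by recession cone, Taiwanese J. Math. 28 (2024) 611–636.

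[17] T. Tanaka: Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions, J. Optim. Theory Appl. 81 (1994) 355–377.

[18] K. Q. Zhao, X. M. Yang: A unified stability result with perturbations in vector optimization, Optim. Lett. 7 (2013) 1913–1919.
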